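# Breakdown of the Overlap–Level-Correlation Relation in the Critical Non-Hermitian Rosenzweig–Porter Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xiao, and Ryu expressed the normalized eigenvector overlap of non-Hermitian random matrices as an integral of the eigenvalue pair correlation. They asked whether this relation survives at localization transitions. We construct a counterexample: the complex Gaussian Rosenzweig–Porter ensemble near the center of its spectrum, at any point of its critical window. We take the matrix size to infinity first and average smoothly over the midpoint and the separation $\omega$ of two eigenvalues. The overlap then decays as $-|\omega|^{-2}\log^{-3}|\omega|$ with an explicit amplitude, whereas the relation gives $O(|\omega|^{-4}\log|\omega|)$. The integrated discrepancy is at least one, which is the entire weight of the random-matrix profile. The proofs use no replicas.

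## I. Introduction

The eigenvectors of a non-Hermitian matrix are not orthogonal, and their overlaps control spectral sensitivity and transient dynamics. Chalker and Mehlig computed the mean overlaps of the Ginibre ensemble [1]. Later work determined the distribution of the diagonal overlap [2,3] and treated deformed and non-Gaussian matrices [4,5].

Using replicas, Chen, Xiao, and Ryu recently found that one integral transform converts the eigenvalue pair correlation into the normalized off-diagonal overlap in all three bulk universality classes [6]. A companion relation for products of diagonal overlaps was conjectured in Ref. [7]. The transform contains no symmetry index. The authors of Ref. [6] therefore suggested that it might hold beyond random-matrix statistics, and left its fate at localization transitions and in intermediate regimes open.

Less is known about overlaps outside the ergodic regime. Numerical work on power-law banded matrices found an anomalous decay at criticality [8]. De Tomasi and Khaymovich showed, by a self-consistent analysis and numerics, that the Rosenzweig–Porter (RP) ensemble with a complex diagonal passes directly from an ergodic to a localized phase [9]. Reference [10] discusses this transition on polynomial scales in the matrix size. These works do not compute the off-diagonal overlap inside the critical window of the RP ensemble.

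In this work, we determine its long-range behavior there and prove that the relation fails. The reason is a conflict between two sum rules. The transform preserves total weight. At criticality, the overlap screens its diagonal part completely, while the level compressibility equals one. The former has weight $-1$, and the latter forces the transform to have weight $0$.

Section II states the results, Sec. III derives them, and Sec. IV concludes. Appendices A–C prove the exact formula, tail bounds, and integrals used in the derivation.

## II. Summary of Main Results

### A. Ensemble

Let $H=D+B$ be an $N\times N$ matrix with $D=\operatorname{diag}(d_1,\dots,d_N)$. All $d_j$ and $B_{jk}$ are independent, centered, circular complex Gaussians, with
$$
\langle|d_j|^2\rangle=N,\qquad \langle|B_{jk}|^2\rangle=t,\qquad \frac1t=\log N-\gamma_E+c. \tag{1}
$$
Here $\gamma_E$ is Euler's constant and $c\in\mathbb R$ is fixed. The eigenvalue density near the origin tends to $1/\pi$; see Eq. (20).

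In these units, the level broadening $\Gamma$ of Ref. [9] solves $t\sum_j(|z-d_j|^2+\Gamma^2)^{-1}=1$. Replacing the sum by its mean gives $\Gamma^2\to e^{-c}$. Thus Eq. (1) is the range in which the broadening is comparable to the level spacing, and we call it the critical window. Our proofs do not use this interpretation.

Throughout, $N$ is sufficiently large and $\|\cdot\|$ is the Hilbert–Schmidt norm. The positive constants $C$ and $\epsilon$ may change from line to line. They depend only on $c$ and on the fixed test functions.

### B. Overlaps and Normalization

Let $\lambda_a$ and $\Pi_a$ be the eigenvalues and spectral projectors, and let $O_{ab}=\operatorname{Tr}\Pi_a\Pi_b^\dagger$. Following Ref. [6], define
$$
\mathcal O_1(z)=\frac1N\Big\langle\sum_aO_{aa}\,\delta^{(2)}(z-\lambda_a)\Big\rangle,
$$
$$
\mathcal O_2(z_1,z_2)=\frac1N\Big\langle\sum_{a\ne b}O_{ab}\,\delta^{(2)}(z_1-\lambda_a)\,\delta^{(2)}(z_2-\lambda_b)\Big\rangle .
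$$
Let $R_2$ be the pair density of distinct eigenvalues. We write $z=(z_1+z_2)/2$, $\omega=z_1-z_2$, and $s=|\omega|^2$.

We average the midpoint $z$ with the weight $W_N(z)=L^{-2}W(z/L)$. Here $L=\frac12\log N$, and $W$ is a smooth radial probability density on the unit disk. This average is denoted by $[\,\cdot\,]$. By rotation invariance,
$$
o_N(s)=\frac{\pi[\mathcal O_2]}{[\mathcal O_1]},\qquad h_N(s)=\pi^2[R_2]-1
$$
depend on $\omega$ only through $s$. The relation of Ref. [6] asserts that $o_N$ agrees, for large $N$, with
$$
\hat o_N(s)=\frac1{s^2}\int_0^s v\,h_N(v)\,dv. \tag{2}
$$
For Ginibre matrices both functions tend to $-[1-(1+s)e^{-s}]/s^2$, whose integral is $-1$.

### C. Critical Overlaps

Let $G(z)=(z-H)^{-1}$, and define the mixed resolvent
$$
g(z_1,z_2)=t^2\big\langle\operatorname{Tr}G(z_1)G(z_2)^\dagger\big\rangle .
$$
For $u>0$, let $Y_u$ be the real random variable with $\langle e^{ikY_u}\rangle=(u-ik)^{-ik}$.

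**Theorem 1.** *Uniformly for $|z|\le N^{1/4}$,*
$$
\pi t^2N\,\mathcal O_1(z)\longrightarrow A(c):=\int_0^\infty\mathbb P(Y_u>c)\,du\in(0,\infty). \tag{3}
$$
*For $|z_1|,|z_2|\le N^{1/4}$ and $|\omega|\ge1$,*
$$
\big|(c+\log|\omega|^2)\,\big(g(z_1,z_2)+t\big)-1\big|\le C|\omega|^{-\epsilon}. \tag{4}
$$

The leading term in Eq. (4) is what a formal ladder summation in the manner of Ref. [1] gives. The theorem establishes it for the unregularized resolvent, down to separations that do not grow with $N$.

**Theorem 2.** *Let $\phi$ be smooth and compactly supported on $[0,\infty)$, and constant near $0$. Fix a sufficiently large $\Lambda$. As $N\to\infty$, the left-hand sides below remain bounded, and all their limit points satisfy*
$$
\phi(0)+\int_0^\infty o_N(s)\,\phi(s/\Lambda)\,ds=-\frac1{A(c)}\int_0^\infty\frac{\phi'(x)\,dx}{(c+\log\Lambda x)^2}+O(\Lambda^{-\epsilon}), \tag{5}
$$
$$
\int_0^\infty h_N(s)\,\phi(s/\Lambda)\,ds=O\Big(\frac{\log\Lambda}\Lambda\Big),\qquad
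\int_0^\infty \hat o_N(s)\,\phi(s/\Lambda)\,ds=O\Big(\frac{\log\Lambda}\Lambda\Big). \tag{6}
$$

For $\phi(0)=0$, an integration by parts shows that Eq. (5) is the smoothed form of
$$
o(s)\simeq-\frac{2}{A(c)\,s\,(c+\log s)^3}. \tag{7}
$$
For $\phi(0)=1$, Eq. (5) says that $o$ has total weight $-1$. The first estimate in Eq. (6) says that the level compressibility $1+\int h$ equals one.

### D. Lower Bound on the Discrepancy

**Corollary.** *For every $c\in\mathbb R$ and all sufficiently large $\Lambda$,*
$$
\liminf_{N\to\infty}\int_0^\Lambda|o_N-\hat o_N|\,ds\ \ge\ 1-\frac{C}{\log^2\Lambda}, \tag{8}
$$
$$
\liminf_{N\to\infty}\int_\Lambda^{2\Lambda}|o_N-\hat o_N|\,ds\ \ge\ \frac1{A(c)\log^3\Lambda}. \tag{9}
$$

To obtain Eq. (8), subtract Eq. (5) from the second estimate in Eq. (6), with $0\le\phi\le1$ supported in $[0,1]$ and $\phi(0)=1$. For Eq. (9), take $0\le\phi\le1$ supported in $[1,2]$ with $\int\phi(x)\,dx/x>1/2$.

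Equation (9) shows that the failure is not confined to $\omega=0$. It occurs on every sufficiently large annulus of fixed size.

## III. Cavity Method

We remove one site, as in Ref. [11], and integrate over its diagonal entry, as in Refs. [12,13]. Two bounds control the errors. Put $X(z)=t\|G(z)\|$ and $p=26/25$. Appendices A and B prove
$$
\mathbb P(X(z)>y)\le Cy^{-2}\qquad(z\in\mathbb C,\ y>0), \tag{10}
$$
$$
\big\langle (X(z_1)X(z_2))^{p}\big\rangle\le C(1+|\omega|^{-1})\qquad(|z_1|,|z_2|\le N^{1/4}). \tag{11}
$$
Both bounds also hold for the restriction of $H$ to any fixed subset of sites. Appendix A also proves Eq. (3).

### A. Removal of One Site

Write
$$
H=\begin{pmatrix}\zeta&\tilde b^{T}\\ b&H'\end{pmatrix},
$$
where $\zeta$ has variance $V=N+t$. Primes refer to $H'$, and a subscript $i=1,2$ indicates evaluation at $z_i$, with $|z_i|\le N^{1/4}$. Set
$$
\alpha_i=z_i-\tilde b^TG_i'b,\qquad r_i=(1,G_i'b),\qquad l_i=(1,G_i'^T\tilde b).
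$$
The Schur complement formula gives
$$
G_i=0\oplus G_i'+\frac{r_il_i^T}{\alpha_i-\zeta},\qquad \det(z_i-H)=(\alpha_i-\zeta)\det(z_i-H'). \tag{12}
$$
We also define
$$
\Omega=\alpha_1-\alpha_2=\omega-\xi,\qquad \xi=\tilde b^T(G_1'-G_2')b .
$$

For a fixed matrix $M$, the $L^m$ norms of $\tilde b^TMb$ and $\sqrt t\,\|Mb\|$ are at most $C_mt\|M\|$. Using $m=4$ and Eq. (10), we find that $|\xi|$ and $|\alpha_i-z_i|$ exceed $y$ with probability at most $Cy^{-2}$. The phase of $\xi$ is uniform and independent of $|\xi|$.

Appendix C evaluates two averages over $\zeta$:
$$
K:=N\Big\langle\frac1{(\alpha_1-\zeta)\overline{(\alpha_2-\zeta)}}\Big\rangle_\zeta=K_0+O(\mathcal E), \tag{13}
$$
$$
J:=N\Big\langle\frac{\log|\alpha_2-\zeta|^2-\log|\alpha_1-\zeta|^2}{\alpha_1-\zeta}\Big\rangle_\zeta=-\bar\Omega\,(K_0+1)+O(|\Omega|\mathcal E). \tag{14}
$$
Here
$$
K_0=\frac1t-c-\log|\Omega|^2,\qquad \mathcal E=(N^{-1}+\mu)\big(\log N+|\log|\Omega||\big),
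$$
and $\mu=\min\{1,(|\alpha_1|+|\alpha_2|)/\sqrt N\}$. For every $m\ge1$, we have $\langle\mu^m\rangle\le\langle\mu\rangle\le CN^{-1/4}$.

### B. Mixed Resolvent

We prove Eq. (4), so assume $|\omega|\ge1$. The first column of $G_i$ is $r_i/(\alpha_i-\zeta)$. Since the sites are exchangeable,
$$
g=t\langle ZK\rangle,\qquad Z=t\,r_2^\dagger r_1,\qquad \langle Z\rangle=t+g'. \tag{15}
$$
Equation (11) justifies the order of integration and gives $\langle|Z|^p\rangle\le C$.

For $m\ge1$ and $x\ge0$, the angular mean of $|\log|1-xe^{i\theta}||^m$ is at most $C_mx$. Therefore
$$
\big\langle|\log|1-\xi/\omega||^m\big\rangle\le C_m/|\omega| .
$$
Let $q=26$ be the exponent conjugate to $p$. The last bound and the moments of $\mu$ give $\|\mathcal E\|_{L^q}\le CN^{-\epsilon}$. We insert Eq. (13) into Eq. (15) and apply Hölder's inequality:
$$
\frac{g-g'}t=1-(t+g')(c+\log|\omega|^2)+O(|\omega|^{-1/q}+N^{-\epsilon}). \tag{16}
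$$

It remains to compare $g$ with $g'$. The variables $X_i'$, $\sqrt t\|r_i\|$, and $\sqrt t\|l_i\|$ have bounded means. Outside an event of probability $CN^{-1/16}$, they are all at most $N^{1/16}$, and $|\alpha_i-\zeta|\ge N^{1/4}$.

Off that event, the rank-one term in Eq. (12) has norm at most $N^{-1/8}/t$. The traces defining $g$ and $g'$, multiplied by $t^2$, then differ by $O(N^{-1/16})$. On the exceptional event we use Eq. (11) and Hölder's inequality. Hence
$$
g-g'=O(N^{-\epsilon}). \tag{17}
$$
Since $1/t=O(\log N)$ and $|\omega|\le2N^{1/4}$, Eqs. (16) and (17) prove Eq. (4).

### C. Eigenvalue Pair Correlation

In this subsection, test functions are supported where $|z_i|\le\log N$. Their derivatives through third order are bounded uniformly in $N$. Powers of $\log N$ are absorbed into $N^{-\epsilon}$. We use
$$
\sum_a\psi(\lambda_a)=-\frac1\pi\int\partial_{\bar z}\psi\,\operatorname{Tr}G\,d^2z=\frac1\pi\int\partial_z\partial_{\bar z}\psi\,\log|\det(z-H)|^2d^2z. \tag{18}
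$$

Given $H'$ and $b$, the variable $\zeta+\tilde b^TG'b$ is a centered Gaussian of variance $V_b=V+t\|G'b\|^2$. The conditional mean of $G_{11}(z)$ is therefore $(1-e^{-|z|^2/V_b})/z$. Averaging over $b$ and using Jensen's inequality,
$$
\big|N\langle G_{11}(z)\mid H'\rangle-\bar z\big|\le|z|\Big(\frac{|z|^2}N+\min\Big\{1,\frac{1+X'(z)^2}N\Big\}\Big). \tag{19}
$$
By Eq. (10), the right side has $L^2$ norm at most $CN^{-1/2}\log N$. Equation (18) now gives
$$
\Big\langle\sum_a\psi(\lambda_a)\Big\rangle=\frac1\pi\int\psi\,d^2z+O(N^{-\epsilon}). \tag{20}
$$
The same argument applies to $H'$.

For a function $\varphi(z_1,z_2)$, apply the first form of Eq. (18) in $z_1$ and the second in $z_2$. Exchangeability and Eq. (12) yield $\langle\sum_{a,b}\varphi(\lambda_a,\lambda_b)\rangle=T_1+T_2$, where
$$
T_1=-\frac1\pi\int\Big\langle NG_{11}(z_1)\sum_b\partial_{\bar z_1}\varphi(z_1,\lambda_b')\Big\rangle d^2z_1,
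$$
$$
T_2=-\frac1{\pi^2}\iint\langle J\rangle\,\partial_{\bar z_1}\partial_{z_2}\partial_{\bar z_2}\varphi .
$$
The term subtracted in the definition of $J$ does not depend on $z_2$, so it does not contribute to $T_2$.

*The term $T_1$.* Let $n'$ count the eigenvalues of $H'$ in $|z|\le\log N$. Schur's inequality $\sum_b|z-\lambda_b'|^{-2}\le\|G'(z)\|^2$, used at $z=0$ and $z=1$, gives
$$
n'\le(1+\log N)^2\,t^{-2}X'(0)X'(1).
$$
Together with $n'\le N$ and Eq. (11), this implies $\langle n'^2\rangle\le N^{2-p}(\log N)^C$.

By Eq. (19) and Cauchy–Schwarz, we may therefore replace $NG_{11}(z_1)$ by $\bar z_1$ at a cost $O(N^{-\epsilon})$. Integrating by parts and using Eq. (20) for $H'$, we obtain $T_1=\pi^{-2}\iint\varphi+O(N^{-\epsilon})$.

*The term $T_2$.* The variable $\Omega$ has $L^{3/2}$ norm $O(\log N)$, and $|\Omega\log|\Omega||\le C(1+|\Omega|^{5/4})$. Hence $\langle|\Omega|\mathcal E\rangle=O(N^{-\epsilon})$, uniformly in $\omega$. Expanding the logarithm and averaging over the phase of $\xi$ gives
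$$
\langle\bar\Omega\log|\Omega|^2\rangle=\bar\omega\log|\omega|^2+\bar\omega\,\eta(z_1,z_2),
$$
$$
\eta:=\Big\langle\log_+\frac{|\xi|^2}s+\min\Big\{1,\frac{|\xi|^2}s\Big\}\Big\rangle .
$$
The tail bound on $\xi$ implies
$$
0\le\eta\le C/|\omega|\quad(\omega\ne0),\qquad \eta\le C\,\frac{\log s}s\quad(s\ge2). \tag{21}
$$

The remaining part of $\langle J\rangle$ in Eq. (14) is a constant multiple of $\bar\omega$. It is harmonic in $z_2$ and drops out of $T_2$.

Since $\partial_{z_2}\partial_{\bar z_2}(\bar\omega\log|\omega|^2)=1/\omega$, the term $\bar\omega\log|\omega|^2$ contributes $\pi^{-1}\int\varphi(z,z)\,d^2z$. By Eq. (20), this is the contribution of $a=b$, up to $O(N^{-\epsilon})$. We conclude that
$$
\iint(\pi^2R_2-1)\,\varphi=-\iint\bar\omega\,\eta\;\partial_{\bar z_1}\partial_{z_2}\partial_{\bar z_2}\varphi+O(N^{-\epsilon}). \tag{22}
$$

### D. Comparison of the Two Sides

We now prove Theorem 2. Fix $\Lambda$ and write $\phi_\Lambda(s)=\phi(s/\Lambda)$. The function $(s\phi_\Lambda')'$ is supported where $s$ is comparable to $\Lambda$. It has integral zero and bounded $L^1$ norm.

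The spectral expansion of $G$ gives
$$
\iint g\,\partial_{\bar z_1}\partial_{z_2}\varphi=\pi^2t^2\Big\langle\sum_{a,b}O_{ab}\,\varphi(\lambda_a,\lambda_b)\Big\rangle .
$$
Take $\varphi=W_N(z)\phi_\Lambda(s)$. Terms in which a derivative acts on $W_N$ are $O(1/L)$ at fixed $\Lambda$, because $|g|\le C(1+|\omega|^{-1})$ by Eq. (11). Using Eq. (3), we find
$$
\phi(0)+\int o_N\,\phi_\Lambda\,ds=-\frac1{A(c)}\int[g]\,(s\phi_\Lambda')'\,ds+o(1). \tag{23}
$$
We may add the constant $t$ to $[g]$. Inserting Eq. (4) and integrating by parts proves Eq. (5).

Next take $\varphi=W_N(z)\Phi(s)$ in Eq. (22), with $\Phi$ smooth and compactly supported on $[0,\infty)$. Derivatives of $W_N$ are again negligible, now by Eq. (21). Since $\bar\omega\,\partial_\omega\partial_{\bar\omega}^2\Phi=(s^2\Phi'')'$,
$$
\int h_N\,\Phi\,ds=-\int[\eta]\,(s^2\Phi'')'\,ds+o(1). \tag{24}
$$
The choice $\Phi=\phi_\Lambda$, with Eq. (21), gives the first estimate in Eq. (6).

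For the second estimate, choose $\Phi(s)=s\int_s^\infty\phi_\Lambda(v)v^{-2}dv$. This function is affine near $0$, hence smooth, and it satisfies $s^2\Phi''=-s\phi_\Lambda'$. By Eq. (2), $\int\hat o_N\phi_\Lambda=\int h_N\Phi$. Thus
$$
\int\hat o_N\,\phi_\Lambda\,ds=\int[\eta]\,(s\phi_\Lambda')'\,ds+o(1). \tag{25}
$$
Equation (21) bounds the integral on the right by $C\log\Lambda/\Lambda$. This completes the proof.

## IV. Conclusion

The relation of Ref. [6] does not extend to the critical window of the Gaussian RP ensemble. It misses the order of magnitude of the tail, and its integrated error is at least one. This holds for every fixed $c$, including values far toward the ergodic side, although the distance at which our bounds take effect depends on $c$. The random-matrix formulas of Ref. [6] are not affected.

Equations (23) and (25) identify the mechanism. The overlap is generated by the mixed resolvent, which decays only as $1/\log s$. The level correlation is generated by $\eta$, which is at most of order $(\log s)/s$. The transform in Eq. (2) cannot convert one into the other.

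The sum-rule conflict is more general than the model. Equation (2) preserves total weight, so it is incompatible with a perfectly screened overlap and a positive level compressibility occurring together. We have proved that they do occur together in this ensemble. Whether they do at a finite-dimensional Anderson transition remains open.

## Appendix A: Diagonal Overlap and One-Point Tail

### 1. Exact Formula

Finite-size formulas for deformed Ginibre matrices appear in Refs. [4,14]. We derive a manifestly positive version by the partial Schur decomposition used in Ref. [3].

Let $M$ be a deterministic $n\times n$ matrix, and let $B$ have entry variance $t$. Denote by $\rho_t(M)$ the value of $\pi\langle\sum_aO_{aa}\delta^{(2)}(\lambda_a)\rangle$ for $M+B$. Let $a_j$ be the eigenvalues of $M^\dagger M$, and let $\tau_j$ be independent exponential variables of mean one. We claim that
$$
\rho_t(M)=\frac1{t^2}\int_0^\infty\mathbb P(S_u>1/t)\,du,\qquad S_u=\sum_j\frac{\tau_j}{a_j+u}. \tag{A1}
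$$

In a unitary basis beginning with a unit eigenvector $x$, the matrix is $\left(\begin{smallmatrix}\lambda&w^\dagger\\0&\tilde H\end{smallmatrix}\right)$. The Jacobian of this parametrization is $|\det(\tilde H-\lambda)|^2$, and $x$ ranges over projective space, of volume $\pi^{n-1}/(n-1)!$.

At $\lambda=0$, the overlap is $1+w^\dagger(\tilde H^\dagger\tilde H)^{-1}w$. Its product with the Jacobian is $\det Q^\dagger Q$, where $Q$ is the $n\times(n-1)$ restriction of $M+B$ to $x^\perp$. Hence
$$
\rho_t(M)=\frac{t^{-n}}{(n-1)!}\Big\langle e^{-\|Mx\|^2/t}\,\langle\det Q^\dagger Q\rangle_B\Big\rangle_x, \tag{A2}
$$
with $x$ uniform on the unit sphere.

Let $M_\perp$ be the restriction of $M$ to $x^\perp$, and put $P_u=M^\dagger M+u$. Let $e_k$ denote the elementary symmetric functions of the eigenvalues. Cauchy–Binet and expansion in minors give
$$
\langle\det Q^\dagger Q\rangle_B=\sum_k(k+1)!\,t^ke_{n-1-k}(M_\perp^\dagger M_\perp)
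=\frac1{t^2}\int_0^\infty u\,e^{-u/t}\det P_u\;x^\dagger P_u^{-1}x\,du .
$$
The last step uses $\det(M_\perp^\dagger M_\perp+u)=\det P_u\;x^\dagger P_u^{-1}x$.

In the eigenbasis of $P_u$, the variables $y_j=|x_j|^2/t$ are uniform on the simplex $\sum_j y_j=1/t$. Substituting $y_j=\tau_j/(a_j+u)$ turns Eq. (A2) into
$$
\rho_t(M)=\frac1{t^2}\int_0^\infty u\,\big\langle\delta(S_u-1/t)\,(-\partial_uS_u)\big\rangle\,du .
$$
The average equals $-\partial_u\mathbb P(S_u>1/t)$. Integration by parts proves Eq. (A1).

### 2. From Overlaps to Resolvent Norms

For every $\kappa>0$,
$$
\mathbb P\big(\|(M+B)^{-1}\|^2>4/\kappa\big)\le8\kappa\,\rho_{t+\kappa}(M). \tag{A3}
$$

Indeed, the overlap density is linear in the matrix density, so $\rho_{t+\kappa}(M)=\langle\rho_\kappa(M+B)\rangle$. Let $\sigma_j$ be the singular values of $M+B$, and put $q_j=\kappa/(\sigma_j^2+\kappa)$. Restricting Eq. (A1) to $u\le\kappa$ gives
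$$
\kappa\,\rho_\kappa(M+B)\ge\mathbb P_\tau\Big(\sum_jq_j\tau_j>1\Big).
$$

Suppose that $\sum_j\sigma_j^{-2}>4/\kappa$. If some $q_j\ge1/2$, the last probability is at least $e^{-2}>1/8$. Otherwise $\sum_jq_j>2$, and the Paley–Zygmund inequality gives the lower bound $1/8$. This proves Eq. (A3).

### 3. Average over the Diagonal

Now take $a_j=|z-d_j|^2$. These variables have density at most $1/N$. For $\ell\ge0$, let $I=\{j:|z-d_j|\le\ell\}$. Let $S_u^\ell$ and $X^\ell(z)$ denote the quantities above with the sites in $I$ deleted.

With $\theta=(u+\ell^2)/2$, and for any number of sites up to $N$,
$$
\log\langle e^{\theta S_u^\ell}\rangle\le N\Big\langle\frac{\theta\,\mathbf 1_{a>\ell^2}}{a-\ell^2+\theta}\Big\rangle\le\theta\log(1+N/\theta).
$$
If $u+\ell^2$ exceeds a constant depending on $c$, then $1/t-1-\log(1+N/\theta)\ge2$. Markov's inequality therefore gives, for all $u>0$ and $\ell\ge0$,
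$$
\mathbb P(S_u^\ell>1/t-1)\le Ce^{-u-\ell^2}. \tag{A4}
$$

For $y\ge2$, take $\kappa=4t^2/y^2$, so that $1/(t+\kappa)\ge1/t-1$. Equations (A1), (A3), and (A4) yield
$$
\mathbb P(X^\ell(z)>y)\le Ce^{-\ell^2}y^{-2}. \tag{A5}
$$
The case $\ell=0$ is Eq. (10).

For fixed $v$ with $\operatorname{Re}v>0$, we have
$$
N\langle(a_j+v)^{-1}\rangle=\log N-\gamma_E-\log v+o(1),
$$
uniformly for $|z|\le N^{1/4}$. At $z=0$ this is the expansion of the exponential integral. Shifting the Gaussian by $z$ changes the result by $O(N^{-1/4}\log N)$.

Since $\langle e^{ikS_u}\rangle=\big(1+ik\langle(a_j+u-ik)^{-1}\rangle\big)^N$, the variable $S_u-\log N+\gamma_E$ converges in law to $Y_u$. The characteristic function of $Y_u$ has modulus $e^{-k\arctan(k/u)}$, so $Y_u$ has a density. Dominated convergence, using Eq. (A4), proves the limit in Eq. (3) and $A(c)<\infty$.

Finally, $\langle Y_u\rangle=-\log u$. Thus $\mathbb P(Y_u>c)>0$ for $u<e^{-c}$, and $A(c)>0$.

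## Appendix B: Joint Tail of Two Resolvents

The tail in Eq. (10) just fails to make $X(z_1)X(z_2)$ integrable. We show that, for large $y$ and $|z_i|\le N^{1/4}$,
$$
\mathbb P(X_1>y,\ X_2>y)\le C(1+|\omega|^{-1})\,y^{-9/4}. \tag{B1}
$$

This implies Eq. (11). If $X_1X_2>v$, then either $\max_i X_i>v^{21/40}$ or $\min_i X_i>v^{19/40}$. By Eqs. (10) and (B1), the total probability is at most $C(1+|\omega|^{-1})v^{-21/20}$, and $21/20>p$.

Set $\nu=1/100$ and $\ell^2=3\log y$. Let $I=\{j:|z_2-d_j|\le\ell\}$. In this appendix $G=G(z_2)$. We use repeatedly that a binomial variable has $L^m$ norm at most $C_m(1+\text{mean})$.

### 1. Reduction to Nearby Sites

Let $G^I$ be the resolvent with the sites in $I$ deleted. The Schur complement formula reads
$$
G=0\oplus G^I+U\,G_{II}\,\tilde U,\qquad U=\binom{\mathbf 1}{G^IB_{I^cI}},\qquad \tilde U=\big(\mathbf 1,\ B_{II^c}G^I\big).
$$
Outside an event of probability $Cy^{-3}$, the following hold:

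- $t\|G^I\|\le2$, by Eq. (A5).
- $|I|\le y^\nu$, since $\langle|I|\rangle\le\ell^2$.
- $t\|U\|^2\le y^{2\nu}$ and $t\|\tilde U\|^2\le y^{2\nu}$. Given $D$ and $G^I$ with the first two properties, these are Gaussian quadratic forms of mean at most $5|I|$, so high moments give the bound.

When all three hold, $X_2>y$ forces
$$
\max_{j,k\in I}|G_{jk}|\ge\tfrac12y^{1-3\nu}. \tag{B2}
$$

### 2. Reduction to a Diagonal Entry

For $j\ne k$ and every $x>0$,
$$
\mathbb P\big(|G_{jk}|\ge x\max\{|G_{jj}|,|G_{kk}|\}\ \big|\ D\big)\le2x^{-4}. \tag{B3}
$$

To see this, note that the $\{j,k\}$ block of $G$ is the inverse of the matrix
$$
T_{mn}=(z_2-d_m)\delta_{mn}-B_{mn}-\tilde b_m^TG''b_n,\qquad m,n\in\{j,k\}.
$$
Here $G''$ is the resolvent with both sites removed, and $\tilde b_m$ and $b_n$ are the remaining parts of row $m$ and column $n$. The event in Eq. (B3) says that $|T_{jj}|$ and $|T_{kk}|$ are both at most $|T_{jk}|/x$.

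Condition on $D$, $G''$, $\tilde b_j$, $b_k$, and $B_{jk}$. This fixes $T_{jk}$. The entries $T_{jj}$ and $T_{kk}$ are then independent Gaussians, with variances
$$
v_1=t(1+\|\tilde b_j^TG''\|^2),\qquad v_2=t(1+\|G''b_k\|^2).
$$
The conditional probability is thus at most $|T_{jk}|^4/(x^4v_1v_2)$. Each of $|T_{jk}|^2/v_1$ and $|T_{jk}|^2/v_2$ is exponential with mean one. Cauchy–Schwarz proves Eq. (B3).

Combine Eqs. (B2) and (B3), taking a union bound over at most $y^{2\nu}$ pairs. Except with probability $Cy^{-8/3+14\nu}\le Cy^{-5/2}$, the event $X_2>y$ then implies $|G_{jj}|>y^{1/3}$ for some $j\in I$.

### 3. Rotation of One Row

Multiply row $j$ of $z_1-H$ by $e^{i\theta}$. Explicitly,
$$
d_j\mapsto z_1+e^{i\theta}(d_j-z_1),\qquad B_{jk}\mapsto e^{i\theta}B_{jk}.
$$
This map preserves $X_1$, Lebesgue measure, and the law of $B$. It also preserves the set
$$
I'=\big\{k:\ \big||d_k-z_1|-|\omega|\big|\le\ell\big\}\supset I .
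$$
For $j\in I'$, the Gaussian weight of $d_j$ changes by a factor of at most $e^{4|z_1|(|\omega|+\ell)/N}\le e^{8+4\ell}$.

By the Schur complement formula, the rotated value of $1/G_{jj}(z_2)$ is $-\omega+e^{i\theta}w$, where $w$ does not depend on $\theta$. Its modulus is below $y^{-1/3}$ for a fraction at most $y^{-1/3}/|\omega|$ of the angles. Averaging over $\theta$ and summing over $j$ gives
$$
\mathbb P\Big(X_1>y,\ \max_{j\in I}|G_{jj}|>y^{1/3}\Big)\le\frac{e^{8+4\ell}\,y^{-1/3}}{|\omega|}\,\big\langle|I'|\,\mathbf 1_{X_1>y}\big\rangle .
$$

The mean of $|I'|$ is at most $4\ell(|\omega|+\ell)$. Hölder's inequality and Eq. (10) bound the last average by $C(1+\ell)^2(1+|\omega|)\,y^{-2+\nu}$. Since $e^{4\ell}(1+\ell)^2\le Cy^\nu$ and $7/3-2\nu>9/4$, Eq. (B1) follows.

## Appendix C: Integration over the Diagonal Entry

Put $w=\alpha_1-\zeta$. Both $K$ and $J$ have the form
$$
\frac NV\int e^{-|w-\alpha_1|^2/V}k(w)\,\frac{d^2w}\pi,
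$$
with the respective kernels
$$
k_K=\frac1{w\,\overline{(w-\Omega)}},\qquad k_J=\frac{\log|1-\Omega/w|^2}w .
$$

Replacing $\alpha_1$ by $0$ changes the Gaussian by a function of supremum at most $C\mu$ and $L^1$ norm at most $C\mu V$. Split the integral at $|w|=2|\Omega|$. The resulting error is at most $C\mu\,\big(1+\log_+(V/|\Omega|^2)\big)$ for $K$, and $|\Omega|$ times this for $J$.

For $|w|>|\Omega|$, the angular means of the two kernels are $|w|^{-2}$ and $-\bar\Omega|w|^{-2}$. For $|w|<|\Omega|$, they are $0$ and $-1/\Omega$. With $x=|\Omega|^2/V$ and $E_1(x)=\int_x^\infty e^{-v}\,dv/v$, the centered integrals are therefore
$$
E_1(x)\qquad\text{and}\qquad-\bar\Omega\Big(E_1(x)+\frac{1-e^{-x}}x\Big).
$$

Finally, $E_1(x)+\log x+\gamma_E$ and $(1-e^{-x})/x-1$ are both $O\big(\min\{1,\sqrt x\}\,(1+|\log x|)\big)$. Since $\min\{1,\sqrt x\}\le\mu$ and $V/N=1+O(N^{-1})$, this proves Eqs. (13) and (14).
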